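# A short proof of the convergence rate of smoothing spline M-estimates with Lipschitz moment function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang (2010) stated a Sobolev norm convergence rate for consistent approximate roots of a penalized M-estimating equation with a Lipschitz moment function. We give a short proof under weaker assumptions. The equation is written in the spline eigenbasis, its random part is bounded by a second moment calculation on one fixed ball, and the resulting inequality is applied twice. Entropy bounds, chaining, exponential inequalities and peeling are not used, and the lower bound on the penalty parameter disappears. Let $d$ be the smoothness index of the regression function and $b$ the index of the norm. For $d\le b+2$ we obtain exactly the stated rate. For $d>b+2$ we show that the stated rate is false, and the same proof gives the rate with the correct bias term. The accompanying Bahadur type representation follows in a few lines, on a range that includes all of its cases with $d\le b+2$.

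**AMS subject classifications:** Primary 62G08, 62G20; secondary 62G35.

**Keywords and phrases:** Smoothing spline, M-estimating equation, convergence rate, Bahadur type representation, contraction principle, saturation.

## 1. Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ with

$$Y=\theta_0(X)+e, \tag{1.1}$$

where $X\in\mathbb I=[0,1]$ and the error $e$ is independent of $X$. A smoothing spline M-estimate $\hat\theta$ of $\theta_0$ is a function in the Sobolev space $H^m(\mathbb I)$ that nearly solves an estimating equation. The equation is built from a moment function $\varphi$ and a roughness penalty of weight $\lambda$.

Cox (1983) and Cox and O'Sullivan (1990) analyzed such estimates for smooth criteria. Shang (2010) allowed $\varphi$ to be merely Lipschitz, as it is for Huber's loss, and did not require it to be monotone. His main theorem (Theorem 3.1 there) asserts, under conditions recalled below, that a consistent approximate root satisfies

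$$\|\hat\theta-\theta_0\|_b=O_p\left(n^{-1/2}(\lambda/n)^{-(b+1/(2m))/2}+(\lambda/n)^{(d-b)/2}\right). \tag{1.2}$$

Here $\|\cdot\|_b$ is a Sobolev norm of order $mb$, and $\|\theta_0\|_d<\infty$.

We know of no other proof of that theorem, though several later results are close to it. Shang and Cheng (2013) simplified the linearization by working at $\theta_0$ in a norm depending on $\lambda$. They assume a concave criterion with three derivatives and keep a concentration lemma of the original kind. Kalogridis (2020, 2026) obtained rates for minimizers of nonsmooth convex criteria, and the second paper applies symmetrization and contraction to the objective function. These results do not cover approximate roots for nonmonotone $\varphi$. For least squares, rates in a scale of norms like ours are given by Fischer and Steinwart (2020).

Our proof rests on two observations. First, if the linear part of the equation is inverted *before* a supremum is taken, then the random term has the order of the first term in (1.2) uniformly over the whole unit ball. No localization is therefore needed. Second, if one factor of the quadratic remainder is measured in $L^2$, then consistency suffices to absorb it.

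The tools are classical. The diagonal estimates go back to Cox (1988) and Cox and O'Sullivan (1990). The contraction principle is from Ledoux and Talagrand (1991), and the Rademacher average of a Hilbert ball is computed as in Bartlett and Mendelson (2002). Contraction has been applied to empirical gradients by Foster, Sekhari and Sridharan (2018) and by Stankewitz, Mücke and Rosasco (2021). We include proofs of the forms that we use.

The statement (1.2) needs one correction. The bias of a quadratic penalty cannot in general decay faster than $\lambda/n$. This is the known saturation effect (Neubauer, 1997; Li, Zhang and Lin, 2023). We prove (1.2) with $d-b$ replaced by $\min(d-b,2)$, and we give a counterexample to (1.2) for every $d>b+2$. Thus the theorem is proved for all parameter values at which it is true.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 sets up the proof and Section 6 concludes. The results of Section 3 are proved in Appendix A and the auxiliary statements in Appendix B.

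## 2. Notation and assumptions

Let $X$ have a density with support $\mathbb I$, and let $m\ge1$ be an integer. Put

$$V(v,z)=E\{v(X)z(X)\},\qquad J(v,z)=\frac12\int_0^1v^{(m)}z^{(m)},$$

and give $\Theta_1=H^m(\mathbb I)$ the inner product $\langle\cdot,\cdot\rangle_1=V+J$. Define $K_x$ and $W$ by $\langle K_x,v\rangle_1=v(x)$ and $\langle Wv,z\rangle_1=J(v,z)$. The estimating function and its mean are

$$S_{n,\lambda}(\theta)=\sum_{i=1}^n\varphi(Y_i-\theta(X_i))K_{X_i}+\lambda W\theta,\qquad S_\lambda(\theta)=E\,S_{n,\lambda}(\theta).$$

The sequence $\lambda=\lambda_n>0$ is deterministic. We write $\tau=\lambda/n$ and $s=1/(2m)$, and we fix $b\in(s,1]$. Constants hidden by $\lesssim$ and $\asymp$ depend only on the model and on the indices of the norms.

**Assumption C.1.** *There is an orthogonal basis $\{h_\mu\}_{\mu\ge1}$ of $\Theta_1$ such that*

$$V(h_\mu,h_\nu)=\delta_{\mu\nu},\quad J(h_\mu,h_\nu)=\gamma_\mu\delta_{\mu\nu},\quad w_\mu:=1+\gamma_\mu\asymp\mu^{2m},\quad H:=\sup_\mu\|h_\mu\|_{\sup}<\infty.$$

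We identify a function $v$ with its coefficients $v_\mu=V(v,h_\mu)$. For any sequence $v$ and real $a$, set

$$\|v\|_a^2=\sum_\mu w_\mu^av_\mu^2 .$$

These norms increase with $a$. For $a=0$ and $a=1$ they are the norms of $V$ and $V+J$. For $a\ge0$ they are equivalent to those of Shang (2010), who uses the weights $1+\gamma_\mu^a$.

Since $2mb>1$, the sum $D^2=\sum_\mu w_\mu^{-b}$ is finite. By the Cauchy–Schwarz inequality, the Fourier series of each $v\in\Theta_1$ converges uniformly, and

$$\|v\|_{\sup}\le HD\|v\|_b. \tag{2.1}$$

**Assumption C.2.** *The error $e$ is independent of $X$, the function $\varphi$ is $L$-Lipschitz, and $E\varphi(e)^2<\infty$. For some $c>0$, the function $\zeta(t)=E\varphi(e-t)$ satisfies $|\zeta(t)-ct|\lesssim t^2$ on $\mathbb R$.*

**Assumption C.3.** *$\theta_0\in\Theta_1$, and $\|\theta_0\|_d<\infty$ for some $d>1$.*

**Assumption C.4.** *The estimate $\hat\theta\in\Theta_1$ satisfies $\|\hat\theta-\theta_0\|_b=o_p(1)$ and $\|S_{n,\lambda}(\hat\theta)\|_1=O_p(\delta_n)$ for a positive sequence $\delta_n$.*

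**Remark 2.1.** These conditions follow from Assumptions A.1–A.7 of Shang (2010) with Hölder exponent one.

- His A.1 and A.2 give C.1 after the eigenbasis is renumbered.
- His A.3 gives a global Lipschitz bound by subdividing intervals, A.5 is independence, and A.6 contains the moment condition.
- His A.4 contains C.3 and the equation $E\{\varphi(e)K_X\}=0$. Pairing that equation with the constant $1$ gives $\zeta(0)=0$. Taylor's formula and A.6 then complete C.2, with $c=\zeta'(0)$.
- His A.7 gives the bound on $S_{n,\lambda}(\hat\theta)$. It words consistency as $\|\hat\theta-\theta_\lambda\|_1=o_p(1)$, where $\theta_\lambda$ is the root of $S_\lambda$ that tends to $\theta_0$ in $\Theta_1$. The triangle inequality gives C.4.

The root $\theta_\lambda$ plays no part in our argument. We record its existence only so that the comparison with A.7 does not depend on any result of Shang (2010).

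**Proposition 2.1.** *Assume C.1–C.3, and suppose that $\zeta$ has a continuous positive derivative on $[-\eta,\eta]$ for some $\eta>0$. For all small $\tau$, the function $S_\lambda$ has exactly one root $\theta_\lambda\in\Theta_1$ with $\|\theta_\lambda-\theta_0\|_{\sup}\le\eta$. Moreover, $\|\theta_\lambda-\theta_0\|_1\to0$ as $\tau\to0$.*

## 3. Main results

The orders of the random error and of the bias in $\|\cdot\|_a$ will be

$$\sigma_a=n^{-1/2}\tau^{-(a+s)/2},\qquad \beta_a=\tau^{\min(d-a,\,2)/2}.$$

### 3.1. Convergence rate

**Theorem 3.1.** *Let $s<b\le1$ and assume C.1–C.4. Suppose that*

*(i) $\tau\to0$;*

*(ii) $\delta_n=O(n^{1/2}\tau^{(1-s)/2})$.*

*Then*

$$\|\hat\theta-\theta_0\|_0=O_p(\sigma_0+\beta_0)\qquad\text{and}\qquad\|\hat\theta-\theta_0\|_b=O_p(\sigma_b+\beta_b).$$

*In particular, (1.2) holds whenever $d\le b+2$.*

**Remark 3.1.** Conditions (i) and (ii) are those of Shang (2010, Theorem 3.1). That theorem also assumes $d>2+s$, $b<1-s$ and

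$$\max\{\tau^{-(1+b)/2},\tau^{-(2b+s)}\}=o(n/a_n),\qquad a_n=(n\log\log n)^\kappa,\quad\kappa=\frac m{2m-1}. \tag{3.1}$$

None of these three restrictions is needed here. With $\tau=n^{-1/(d+s)}$, Theorem 3.1 gives the rate $n^{-m(d-b)/(2md+1)}$ for all $1<d\le b+2$. For consistent estimates, this covers the small values of $d$ left open in his Remark 3.1.

**Remark 3.2.** The original proof expands the equation at $\theta_\lambda$. This requires a fixed point argument for the bias, a second eigenbasis adapted to $\theta_\lambda$, and interpolation theory to compare the two bases. The random term is handled by a Hilbert space martingale inequality, an entropy bound, chaining and peeling. The proof then reaches a quadratic inequality, and excludes its unwanted branch by a separate preliminary rate together with (3.1). Here the expansion is the identity (5.1), the random term is handled by Lemma A.1, and the conclusion is read off from the inequality (A.4).

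### 3.2. Bahadur type representation

Let $DS_\lambda(\theta_0)$ be the Fréchet derivative of $S_\lambda$ at $\theta_0$, and put

$$\Delta=\hat\theta-\theta_0+DS_\lambda(\theta_0)^{-1}S_{n,\lambda}(\theta_0).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $DS_\lambda(\theta_0)$ exists and is invertible on $\Theta_1$, and*

$$\|\Delta\|_b=O_p\left(n^{-1}\tau^{-(1+b)/2}\delta_n+(\sigma_b+\tau^{-b/2}\beta_0)(\sigma_b+\beta_b)\right). \tag{3.2}$$

For $\tau=n^{-1/(d+s)}$, Theorem 3.3 of Shang (2010) asserts that

$$\|\Delta\|_b=O_p\left(a_nn^{-\frac{3md-2mb-m+1}{2md+1}}\right). \tag{3.3}$$

This rate equals $a_nn^{-1}\tau^{(d-1-2b)/2}=(\log\log n)^\kappa\tau^p$, where

$$p=(1-\kappa)(d+s)+(d-1-2b)/2 .$$

**Corollary 3.3.** *In addition to the assumptions of Theorem 3.1, let $d\ge2$, $b\le1-s$, $\tau=n^{-1/(d+s)}$ and $\delta_n=O(a_n\tau^{(d-b)/2})$. Then (3.3) holds if $d\le b+2$, and more generally if $p\le2-b/2$.*

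The conditions in the first sentence of the corollary all follow from the hypotheses of Shang's Theorem 3.3. Example 4.2 shows that some upper bound on $d$ is necessary.

## 4. Examples

Let $m\ge2$, $s<b<1-s$ and $d>b+2$. Let $X$ be uniform and $e$ standard normal. Assumption C.1 is known for this design (Shang and Cheng, 2013, Proposition 2.2). Take $\theta_0=h_\nu$ with $\gamma_\nu>0$, so that C.3 holds for every $d$. For $\omega\in\{0,1\}$ put

$$\varphi(t)=-2t+\omega(\cos t-E\cos e),\qquad\text{so that}\qquad\zeta(t)=2t-\omega(E\cos e)(1-\cos t).$$

Then $\varphi$ is Lipschitz, $1\le\zeta'\le3$ and $|\zeta''|\le1$. Hence Assumptions A.1–A.6 of Shang (2010) hold.

Let $\hat\theta$ be the exact root of $S_{n,\lambda}$, and take $\delta_n=1$. Appendix B shows that, if $\tau\to0$ and $n\tau^2\to\infty$, then

$$\|\hat\theta-\theta_0\|_1=o_p(1),\qquad\Pr\left(\|\hat\theta-\theta_0\|_0\ge\gamma_\nu\tau/4\right)\to1. \tag{4.1}$$

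By Proposition 2.1, his Assumption A.7 holds as well.

**Example 4.1.** Take $\omega=0$, which is least squares, and $\tau=1/\log n$. Conditions (i), (ii) and (3.1) hold, so every hypothesis of Shang's Theorem 3.1 is met. The bound (1.2) would give $\|\hat\theta-\theta_0\|_b=o_p(\tau)$, contrary to (4.1). Thus (1.2) fails for every $d>b+2$, and our bias term $\beta_b=\tau$ cannot be improved there. The step that fails in the original proof is the inequality in its display (B.7), which requires $d\le b+2$.

**Example 4.2.** Take $\omega=1$ and $\tau=n^{-1/(d+s)}$. Appendix B shows that, for some $c_1>0$,

$$\Pr\left(\|\Delta\|_0\ge c_1\tau^2\right)\to1. \tag{4.2}$$

Hence (3.3) fails whenever $p>2$. For instance, $m=2$, $b=1/3$ and $d=4$ meet every hypothesis of Shang's Theorem 3.3 and give $p=31/12$.

## 5. Theoretical framework

From now on we assume C.1–C.3 and $0<\tau\le1$.

### 5.1. The equation in coordinates

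Let $P$ be the law of $(X,e)$ and $P_n$ its empirical measure. For $v\in\Theta_1$ define

$$G_\mu(v)=(P_n-P)\{\varphi(e-v(X))h_\mu(X)\},\qquad B_\mu=\tau\gamma_\mu\theta_{0,\mu},\qquad Q(v)=\zeta\circ v-cv.$$

By independence, $P\{\varphi(e-v(X))h_\mu(X)\}=V(\zeta\circ v,h_\mu)=cv_\mu+Q(v)_\mu$. Also $J(\theta_0+v,h_\mu)=\gamma_\mu(\theta_{0,\mu}+v_\mu)$. Therefore, simultaneously for all $v\in\Theta_1$,

$$n^{-1}\langle S_{n,\lambda}(\theta_0+v),h_\mu\rangle_1=(c+\tau\gamma_\mu)v_\mu+G_\mu(v)+B_\mu+Q(v)_\mu. \tag{5.1}$$

By C.2 and (2.1),

$$\|Q(v)\|_0\lesssim\|v\|_0\|v\|_{\sup}\lesssim\|v\|_0\|v\|_b. \tag{5.2}$$

The linear part of (5.1) is inverted by the diagonal operator

$$(Tz)_\mu=\frac{z_\mu}{c+\tau\gamma_\mu}.$$

### 5.2. Two classical estimates

**Proposition 5.1.** *For $a,t\in[0,1]$ and every sequence $z$,*

$$\|Tz\|_a\lesssim\tau^{-t}\|z\|_{a-2t}, \tag{5.3}$$

$$\sum_\mu w_\mu^a(c+\tau\gamma_\mu)^{-2}\lesssim\tau^{-a-s}=n\sigma_a^2. \tag{5.4}$$

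The second estimate is a form of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data.

**Proposition 5.2.** *Let $U\subset\mathbb R^n$ be nonempty and bounded, and let $\psi_1,\dots,\psi_n$ be $\ell$-Lipschitz functions vanishing at zero. Then*

$$E\sup_{t\in U}\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|^2\le2\ell^2\,E\sup_{t\in U}\Big|\sum_i\varepsilon_it_i\Big|^2 .$$

## 6. Conclusion and future work

For a Lipschitz moment function, the rate of a consistent approximate root follows from one identity and one second moment bound. This settles the rate theorem of Shang (2010) for all of its parameter values: it is true for $d\le b+2$, and otherwise its bias term must be replaced by $\lambda/n$.

Two matters beyond that theorem are not settled here. We have proved the particular remainder bound (3.3) for $p\le2-b/2$ and disproved it for $p>2$. Between these values, where necessarily $d>b+2$, we prove only (3.2). We have also not treated Shang's Theorem 3.4, a separate result that allows non-Lipschitz $\varphi$ and takes a convergence rate as a hypothesis.

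## Appendix A: Proofs of the results in Section 3

**Lemma A.1.** *For $a\in[0,1]$ and $R>0$,*

$$E\|TG(0)\|_a^2\lesssim\sigma_a^2,\qquad E\sup_{v\in\Theta_1,\ \|v\|_b\le R}\|T(G(v)-G(0))\|_a^2\lesssim R^2\sigma_a^2 .$$

*Proof of Lemma A.1.* We have $EG_\mu(0)^2\le E\varphi(e)^2/n$, so the first bound follows from (5.4).

All suprema below are over the ball in the statement. By continuity they may be restricted to a countable dense subset, so they are measurable. Fix $\mu$ and put

$$\psi_i(t)=h_\mu(X_i)\{\varphi(e_i-t)-\varphi(e_i)\}.$$

Each $\psi_i$ is $LH$-Lipschitz and vanishes at zero, and $G_\mu(v)-G_\mu(0)$ is the centered average of the $\psi_i(v(X_i))$.

We symmetrize: by Jensen's inequality, replace the mean by the average over an independent sample, insert signs in the symmetric differences, and separate the two samples. Proposition 5.2, applied conditionally on the data, then gives

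$$E\sup_v|G_\mu(v)-G_\mu(0)|^2\le4E\sup_v\Big|\frac1n\sum_i\varepsilon_i\psi_i(v(X_i))\Big|^2\le8L^2H^2E\sup_v\Big|\frac1n\sum_i\varepsilon_iv(X_i)\Big|^2 .$$

The last average equals $\sum_kv_k\xi_k$, where $\xi_k=n^{-1}\sum_i\varepsilon_ih_k(X_i)$ and $E\xi_k^2=1/n$. By Cauchy–Schwarz its square is at most $R^2\sum_kw_k^{-b}\xi_k^2$. Hence

$$E\sup_v|G_\mu(v)-G_\mu(0)|^2\le8L^2H^2D^2R^2/n. \tag{A.1}$$

Multiply by $w_\mu^a(c+\tau\gamma_\mu)^{-2}$ and sum over $\mu$. The supremum of a sum is at most the sum of the suprema, so (5.4) gives the second bound. □

*Proof of Theorem 3.1.* Put $u=\hat\theta-\theta_0$ and $r_\mu=n^{-1}\langle S_{n,\lambda}(\hat\theta),h_\mu\rangle_1$. By (5.1),

$$u=Tr-TG(u)-TB-TQ(u). \tag{A.2}$$

We bound the four terms in $\|\cdot\|_a$ for $a\in\{0,b\}$.

*The residual.* We have $\|r\|_{-1}=\|S_{n,\lambda}(\hat\theta)\|_1/n$. So (5.3) with $t=(1+a)/2$, followed by condition (ii), gives

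$$\|Tr\|_a=O_p\left(n^{-1}\tau^{-(1+a)/2}\delta_n\right)=O_p(\sigma_a). \tag{A.3}$$

*The random term.* With probability tending to one, $\|u\|_b\le1$. Lemma A.1 with $R=1$ and Markov's inequality give $\|TG(u)\|_a=O_p(\sigma_a)$.

*The bias.* We have $\|B\|_{d-2}\le\tau\|\theta_0\|_d$. Take $t=\max\{0,1-(d-a)/2\}$, so that $a-2t\le d-2$. Then (5.3) gives $\|TB\|_a\lesssim\tau^{1-t}=\beta_a$.

*The quadratic term.* By (5.3) with $t=a/2$ and by (5.2), $\|TQ(u)\|_a\lesssim\tau^{-a/2}\|u\|_0\|u\|_b$.

Altogether, for a constant $C$,

$$\|u\|_a\le O_p(\sigma_a+\beta_a)+C\tau^{-a/2}\|u\|_0\|u\|_b,\qquad a\in\{0,b\}. \tag{A.4}$$

First take $a=0$. Since $\|u\|_b=o_p(1)$, the last term is $o_p(1)\|u\|_0$ and can be moved to the left. This gives $\|u\|_0=O_p(\sigma_0+\beta_0)$, or equivalently

$$\tau^{-b/2}\|u\|_0=O_p(\sigma_b+\tau^{-b/2}\beta_0). \tag{A.5}$$

Now take $a=b$. Since $\min(d,2)>b$, we have $\tau^{-b/2}\beta_0\to0$. By (A.5), the last term of (A.4) is therefore

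$$O_p(\sigma_b)\|u\|_b+o_p(1)\|u\|_b=o_p(\sigma_b)+o_p(1)\|u\|_b .$$

Moving $o_p(1)\|u\|_b$ to the left gives $\|u\|_b=O_p(\sigma_b+\beta_b)$. □

*Proof of Theorem 3.2.* Taking expectations in (5.1) removes $G$, and $\|Q(v)\|_{-1}\lesssim\|v\|_1^2$ by (5.2). Hence $S_\lambda$ is differentiable at $\theta_0$, with

$$\langle DS_\lambda(\theta_0)v,h_\mu\rangle_1=n(c+\tau\gamma_\mu)v_\mu .$$

This operator is diagonal. For each $n$ its entries $n(c+\tau\gamma_\mu)/w_\mu$ are bounded above and away from zero, so it is invertible. By (5.1) at $v=0$, we get $DS_\lambda(\theta_0)^{-1}S_{n,\lambda}(\theta_0)=T(G(0)+B)$. Adding this to (A.2) yields

$$\Delta=Tr-T(G(u)-G(0))-TQ(u). \tag{A.6}$$

The first term is bounded by the first estimate in (A.3). For the second, use Theorem 3.1 and Lemma A.1 with $R$ an arbitrarily large constant multiple of $\sigma_b+\beta_b$. This gives the order $\sigma_b(\sigma_b+\beta_b)$. The third has norm $\lesssim\tau^{-b/2}\|u\|_0\|u\|_b$. By (A.5) and Theorem 3.1, this is of the order of the product in (3.2). □

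*Proof of Corollary 3.3.* The first term in (3.2) is $O(a_nn^{-1}\tau^{(d-1-2b)/2})$, which is the required rate. We have $\sigma_b=\tau^{(d-b)/2}\le\beta_b$ and $\beta_0=\tau\le\beta_b$. The product in (3.2) is therefore at most

$$4\tau^{-b/2}\beta_b^2=4\tau^{\min(d-3b/2,\ 2-b/2)}.$$

Since $\kappa\ge1/2$ and $b\le1-s$,

$$p\le d-b-(1-s)/2\le d-3b/2 .$$

So the product is at most $4\tau^p$ whenever $p\le2-b/2$. The last display also shows that $d\le b+2$ implies $p\le2-b/2$. □

## Appendix B: Proofs of the propositions and verification of the examples

Only the first two proofs below are used in Appendix A.

*Proof of Proposition 5.1.* Since $\tau\le1$, we have $c+\tau\gamma_\mu\gtrsim1+\tau w_\mu\ge(\tau w_\mu)^t$, which gives (5.3). Use this bound with $t=0$ for $\mu\le\tau^{-s}$ and with $t=1$ otherwise. As $2m(a-2)\le-2$, the sum in (5.4) is

$$\lesssim\sum_{\mu\le\tau^{-s}}\mu^{2ma}+\tau^{-2}\sum_{\mu>\tau^{-s}}\mu^{2m(a-2)}\lesssim\tau^{-a-s}.\qquad\square$$

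*Proof of Proposition 5.2.* We follow the classical method of treating one sign at a time. By scaling, let $\ell=1$, and put $F(x)=\max(x,0)^2$. For a bounded function $g$ on $U$, set

$$M_\pm=\sup_{t\in U}\{g(t)\pm\psi_i(t_i)\},\qquad N_\pm=\sup_{t\in U}\{g(t)\pm t_i\}.$$

Order these pairs as $M_1\ge M_2$ and $N_1\ge N_2$. Since $|\psi_i(x)|\le|x|$, we have $M_1\le N_1$. By the Lipschitz property,

$$M_1+M_2\le\sup_{t,t'\in U}\{g(t)+g(t')+|t_i-t_i'|\}=N_1+N_2 .$$

As $F$ is convex and nondecreasing,

$$\sum_{j=1}^2\{F(N_j)-F(M_j)\}\ge\sum_{j=1}^2F'(M_j)(N_j-M_j)\ge F'(M_2)\sum_{j=1}^2(N_j-M_j)\ge0 .$$

Conditioning on all signs except $\varepsilon_i$, we see that replacing $\psi_i$ by the identity does not decrease $EF(\sup_tZ_t)$, where $Z_t=\sum_k\varepsilon_k\psi_k(t_k)$. Make this replacement for each $i$ in turn. Finally, $\sup_t|Z_t|^2\le F(\sup_tZ_t)+F(\sup_t(-Z_t))$, and the two terms have the same law. □

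*Proof of Proposition 2.1.* Extend $\zeta$ from $[-\eta,\eta]$ along its tangent lines to a function $\tilde\zeta$ on $\mathbb R$. Then $\tilde\zeta'$ is bounded and $\tilde\zeta'\ge c_0>0$. The functional

$$v\mapsto E\int_0^{v(X)}\tilde\zeta(t)\,dt+\frac\tau2J(\theta_0+v,\theta_0+v)$$

is differentiable and strongly convex on $\Theta_1$, so it has exactly one critical point $v$. Differentiating in the direction $v$ gives

$$c_0\|v\|_0^2+\tau J(v,v)\le-\tau J(\theta_0,v).$$

Hence $J(v,v)\le J(\theta_0,\theta_0)$ and $\|v\|_0^2=O(\tau)$, so $v\to0$ weakly in $\Theta_1$. Then $J(v,v)\le-J(\theta_0,v)\to0$, and so $\|v\|_1\to0$. By (2.1), $v$ eventually lies in the ball $\|\cdot\|_{\sup}\le\eta$. On that ball the critical point equation is $S_\lambda(\theta_0+v)=0$. □

*Verification of (4.1).* The function $S_{n,\lambda}$ is the gradient of $\sum_i\rho(Y_i-\theta(X_i))+\lambda J(\theta,\theta)/2$, where $\rho'=-\varphi$ and $\rho''\ge1$. This criterion is strongly convex on $\Theta_1$ once there are $m$ distinct design points. So for $n\ge m$ the root $\hat\theta$ almost surely exists and is unique.

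Pair the equation with $u=\hat\theta-\theta_0$ and use $\{\varphi(e-t)-\varphi(e)\}t\ge t^2$. This gives

$$P_nu^2+\tau J(u,u)\le|P_n\{\varphi(e)u(X)\}|+\tau\gamma_\nu\|u\|_0 .$$

By Cauchy–Schwarz,

$$|P_n\{\varphi(e)u(X)\}|\le\|u\|_1\|G(0)\|_{-1},\qquad|(P_n-P)u^2|\le\|u\|_1^2\Big(\sum_{j,k}\frac{\{(P_n-P)(h_jh_k)\}^2}{w_jw_k}\Big)^{1/2}.$$

In each bound the last factor has second moment $O(1/n)$. Put $N^2=\|u\|_0^2+\tau J(u,u)$, so that $N^2\ge\tau\|u\|_1^2$. Then

$$\{1-O_p(n^{-1/2}\tau^{-1})\}N^2\le O_p\left((n\tau)^{-1/2}+\tau\right)N .$$

Since $n\tau^2\to\infty$, it follows that $\|u\|_1\le\tau^{-1/2}N=O_p(n^{-1/2}\tau^{-1}+\tau^{1/2})=o_p(1)$.

Coordinate $\nu$ of (5.1) reads

$$0=(2+\tau\gamma_\nu)u_\nu+G_\nu(u)+\tau\gamma_\nu+Q(u)_\nu .$$

Here $|Q(u)|\le|u|$ pointwise. Also $G_\nu(u)=O_p(n^{-1/2})=o_p(\tau)$, by (A.1) and $EG_\nu(0)^2\lesssim1/n$. Thus $(3+\tau\gamma_\nu)\|u\|_0\ge\tau\gamma_\nu-o_p(\tau)$, which proves (4.1). □

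*Verification of (4.2).* Here $n\tau^2\to\infty$ because $d+s>2$, so (4.1) applies. Choose the basis of the null space of $J$ so that $h_1=1$. Since $\sigma_b\le\tau=\beta_b$, Theorem 3.1 gives $\|u\|_b=O_p(\tau)$. By (A.1),

$$G_1(u)-G_1(0)=O_p(n^{-1/2}\tau)=o_p(\tau^2).$$

The first coordinate of (A.6) therefore gives

$$2\Delta_1=(E\cos e)\int_0^1\{1-\cos u(x)\}\,dx+o_p(\tau^2).$$

With probability tending to one, $\|u\|_{\sup}\le1$, and then the integral is at least $\|u\|_0^2/3$. Since $E\cos e>0$ and $\|\Delta\|_0\ge|\Delta_1|$, (4.2) follows from (4.1). □
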